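# ON THE NUMBER OF TAXES AND SUBSIDIES: COUNTING INSTRUMENTS FOR JOB MATCHING UNDER LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many taxes does a government need in order to meet a hiring target efficiently? In job matching with quasi-linear utilities and gross substitutes, Yokote (2020) shows that headcount targets need only one tax per hospital. We study arbitrary linear targets. The bases of the linear taxes are fixed in advance, the rates are chosen after the market is known, and the taxes must support a constrained efficient matching in every market and at every attainable target level. We define an explicit number $\kappa$ from the coefficients of the targets. With $n$ doctors, the least number of taxes equals $\kappa$ if $\kappa\le n$, and is $n$ or $n+1$ otherwise. In particular, if there are at least two hospitals, a single quota at one hospital for a nonempty proper subset $S$ of the doctors needs exactly $\min\{|S|,\,n-|S|+1\}$ taxes, even when the quota is only a floor.

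**Keywords:** Job matching, taxation, Tinbergen's rule, discrete convex analysis.

**JEL Classification Numbers:** C61, C78, D47, H21.

## 1. INTRODUCTION

A familiar rule of economic policy, due to Tinbergen (1952), assigns one instrument to each target. In a convex economy, Lagrange duality supplies the instrument: the targeted quantity is taxed at a rate equal to its multiplier. Hiring targets, however, concern indivisible workers. A government may wish to control

- the number of doctors at each hospital;
- the number of people with disabilities who work for a given employer; or
- the economy-wide employment of several overlapping groups, such as women and young people.

For the first kind of target, Yokote (2020), building on Kojima et al. (2020), shows that the rule survives: one per-head tax or subsidy for each hospital supports the best matching that obeys the target. This paper asks how many taxes other targets need.

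We keep Yokote's assumptions of quasi-linearity, gross substitutes, and a government that knows the valuations when it sets rates. A *tax* consists of a base, which gives a weight to each doctor–hospital pair, and a rate of either sign. The bases may be designed in any way, but before the valuations and the level of the target are known. We count the bases needed to support a constrained efficient matching in every such case.

We begin with a single M$^\natural$-concave objective under linear equality constraints. Theorem 1 shows that one multiplier is needed for each distinct nonzero *column* of the constraint matrix, whereas the convex theory needs one for each row.

We then turn to the job market. Theorem 2, our main result, expresses the least number of taxes by a formula that can be read off from the coefficients of the targets. The formula is exact whenever its value is at most the number $n$ of doctors; otherwise the answer is $n$ or $n+1$. An optimal design in the first case treats one class of doctors through aggregate taxes and gives every other doctor a personal tax. Theorem 3 shows that using only floors saves at most one tax.

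The second example above shows how far Tinbergen's rule can fail. A quota for a group $S$ at one hospital needs a single tax if there is no other hospital. Once there is a second hospital, it needs $\min\{|S|,n-|S|+1\}$ taxes, which can be half the number of doctors.

Earlier work on pricing constraints mostly gives conditions under which one price per constraint is enough. Besides Yokote (2020), see Echenique et al. (2021) for pseudo-markets, Peysakhovich et al. (2022) for Fisher markets, and Ikegami et al. (2022) for regional quotas. Jalota et al. (2022) show that constraints can destroy equilibrium when there are several firms, and give sufficient conditions for existence under additive revenues. Kojima et al. (2020, 2024) characterize the constraints and transfers that preserve substitutability. We are not aware of earlier results on the least number of taxes when the bases can be designed freely.

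Lower bounds on the dimension of a price space also appear in Nisan and Segal (2006), where they come from the richness of preferences. Here salaries are unrestricted and suffice for unconstrained efficiency, so the bounds come from the target. Two of our tools are borrowed. We round fractional matchings along two hierarchies, as in Edmonds (1970) and Budish et al. (2013). Our personal taxes use the geometry behind the result of Fukuda and Weibel (2007) that a Minkowski sum of $r$ polytopes in dimension $r+1$ can have every sum of vertices as a vertex; Sanyal (2009) proves the corresponding obstruction in dimension $r$.

Section 2 treats the abstract problem and Section 3 the job market. Section 4 concludes, and Section 5 contains the proofs.

## 2. MATHEMATICAL PRELIMINARY: THE MULTIPLIERS OF A DISCRETE SADDLE POINT

Let $K$ be a finite set. For $X\subseteq K$, write $\mathbb 1^X$ for its characteristic vector and $x(X)=\sum_{j\in X}x_j$. The bracket $[\,\cdot\,]$ equals 1 if the enclosed statement is true and 0 otherwise. A family of sets is a **hierarchy** if any two members are nested or disjoint.

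A function $f:\mathbb Z^K\to\mathbb R\cup\{-\infty\}$, not identically $-\infty$, is **M$^\natural$-concave** if, whenever $f(x)$ and $f(y)$ are finite and $x_j>y_j$,
$$f(x)+f(y)\le f(x-\mathbb 1^j+u)+f(y+\mathbb 1^j-u)$$
holds for $u=0$ or for some $u=\mathbb 1^i$ with $x_i<y_i$. Functions on $\{0,1\}^K$ are extended by $-\infty$. We use three known results.

**Proposition 1** (Murota 2003, Chapter 6; Murota and Shioura 1999).

*(a) M$^\natural$-concavity is preserved by adding a linear function and by summing functions of disjoint sets of variables.*

*(b) If $\mathcal L$ is a hierarchy and each $\varphi_X:\mathbb Z\to\mathbb R$ is concave, then $\sum_{X\in\mathcal L}\varphi_X(x(X))$ is M$^\natural$-concave on $\{0,1\}^K$.*

*(c) If $f:\{0,1\}^K\to\mathbb R$ is M$^\natural$-concave, so is its restriction to each layer $\{x:x(K)=i\}$, and the maximum over the layer is concave in $i$. Hence a maximizer within a layer maximizes $f(x)+t\,x(K)$ over $\{0,1\}^K$ for some $t\in\mathbb R$.*

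**Proposition 2** (Murota 2003, Theorem 8.17). *If $f_1,f_2$ are M$^\natural$-concave and $x^*$ maximizes $f_1+f_2$ with a finite value, then for some $\pi\in\mathbb R^K$ it maximizes both $f_1(x)+\pi\cdot x$ and $f_2(x)-\pi\cdot x$.*

**Proposition 3** (Edmonds 1970; see also Budish et al. 2013). *A polytope defined by integer lower and upper bounds on $x(X)$, for $X$ in the union of two hierarchies, has integer vertices.*

Given vectors $a_j\in\mathbb R^q$ for $j\in K$, consider the problem
$$\max f(x)\quad\text{subject to}\quad \sum_{j\in K}x_ja_j=b,\quad x\in\{0,1\}^K. \tag{1}$$

**Theorem 1 (Smallest Space of Multipliers).** *For a linear subspace $L\subseteq\mathbb R^K$, the following are equivalent:*

*(i) For every M$^\natural$-concave $f:\{0,1\}^K\to\mathbb Z$ and every $b$ for which (1) is feasible, there is $\pi\in L$ such that some solution of (1) maximizes $f(x)+\pi\cdot x$ over $\{0,1\}^K$.*

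*(ii) $L$ contains $\mathbb 1^{\{j\,:\,a_j=\gamma\}}$ for every $\gamma\ne0$.*

*Proof.* See Section 5.3. □

The implication (ii) ⇒ (i) is in substance Yokote's (2020) saddle-point theorem for disjoint sets. The converse shows that none of its multipliers can be spared.

## 3. THE NUMBER OF TAXES/SUBSIDIES IN A JOB-MATCHING MODEL

### 3.1. Underlying Framework

There is a set $D$ of $n\ge1$ **doctors** and a set $H$ of $m\ge1$ **hospitals**. The set of **positions** is $\bar H=H\cup\{h_0\}$, where $h_0$ is the outside option. A **matching** is a map $\mu:D\to\bar H$, and $\mu(h)$ denotes the set of doctors sent to $h$.

A **market** consists of valuations $v_d:\bar H\to\mathbb Z$ and revenue functions $v_h:2^D\to\mathbb Z$. Each $v_h$ is monotone and satisfies the gross substitutes condition of Kelso and Crawford (1982), which is equivalent to M$^\natural$-concavity (Fujishige and Yang 2003). Welfare is
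$$\mathbf V(\mu)=\sum_{d\in D}v_d(\mu(d))+\sum_{h\in H}v_h(\mu(h)).$$

A **statistic** is a map $a:D\times\bar H\to\mathbb R^q$ with $a(d,h_0)=0$ for all $d$. We write $a(\mu)=\sum_d a(d,\mu(d))$. A **target** is a value $b$ attained by $a(\mu)$ for some $\mu$. A matching is **constrained efficient** for $b$ if it maximizes $\mathbf V$ subject to $a(\mu)=b$.

A **system of $k$ taxes** is a map $\tau:D\times\bar H\to\mathbb R^k$ with $\tau(d,h_0)=0$, whose coordinates are the **bases**. Under **rates** $t\in\mathbb R^k$, hospital $h$ receives $t\cdot\tau(d,h)$ for hiring $d$. We write $\tau(\mu)=\sum_d\tau(d,\mu(d))$. Yokote (2020) studies $a(d,h)=\tau(d,h)=\mathbb 1^h\in\mathbb R^H$.

### 3.2. Equilibrium and Sufficient Tax Systems

Given salaries $s\in\mathbb R^{D\times H}$, with $s_{(d,h_0)}=0$, the triple $(\mu,s,t)$ is an **uncompelled competitive equilibrium** if

(i) for each $d$, the position $\mu(d)$ maximizes $v_d(p)+s_{(d,p)}$ over $p\in\bar H$; and

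(ii) for each $h$, the set $\mu(h)$ maximizes $v_h(X)+\sum_{d\in X}\big(t\cdot\tau(d,h)-s_{(d,h)}\big)$ over $X\subseteq D$.

If such salaries exist, we say that $t$ **supports** $\mu$. The welfare theorems take their usual form.

**Lemma 1.** *The rates $t$ support $\mu$ if and only if $\mu$ maximizes $\mathbf V(\nu)+t\cdot\tau(\nu)$ over all matchings $\nu$.*

*Proof.* See Section 5.1. □

The system $\tau$ is **sufficient** for $a$ if, in every market and for every target, some rates support some constrained efficient matching. Let $T(a)$ be the least number of taxes in a sufficient system.

A sufficient system also handles floors, ceilings, and any other feasible restriction on $a(\mu)$. The government simply takes as its target the value of $a$ at a best admissible matching.

### 3.3. Main Theorems on the Number of Taxes

Doctors $d$ and $e$ have the same **type** if $a(d,h)-a(e,h)$ does not depend on $h\in H$. That is, a move between two hospitals changes the statistic by the same amount whichever of them makes it.

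Fix a reference hospital $h_1$. For a type $U\subseteq D$, put
$$w_U(h)=a(e,h)-a(e,h_1)\ \ (e\in U),\qquad \Lambda_U=\{a(e,p)-a(e,h_1):e\in U,\ p\in\bar H\}.$$
We call $\Lambda_U$ the set of **levels** of $U$. The **offsets** of a doctor $d$ are the vectors $w_U(h)-a(d,h)$ for $h\in H$. Members of $U$ have one offset, and all other doctors have at least two.

A doctor outside $U$ is **simple** if she has exactly two distinct offsets and at least one of them is in $\Lambda_U$. Let $\varepsilon(U)=0$ if all doctors outside $U$ are simple, and $\varepsilon(U)=1$ otherwise. Define
$$\kappa(U)=\big(|\Lambda_U|-1\big)+|D\setminus U|+\varepsilon(U),\qquad \kappa(a)=\min_U\kappa(U). \tag{2}$$
Changing $h_1$ translates all levels and offsets by the same vector, so (2) does not depend on $h_1$.

**Theorem 2 (Least Number of Taxes).** *Let $a$ be any statistic.*

*(i) If $\kappa(a)\le n$, then $T(a)=\kappa(a)$.*

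*(ii) If $\kappa(a)>n$, then $T(a)\in\{n,n+1\}$. In this case $T(a)=n$ if each $a(d,\cdot)$ takes at most two values on $\bar H$, and $T(a)=n+1$ if $m\ge2$ and $a$ is injective on matchings.*

*Proof.* See Section 5.2. □

The three terms of (2) describe a design. One aggregate tax is used for each nonzero level. Each doctor outside $U$ gets a personal tax, which confines her to positions where she affects the statistic as a member of $U$ would. If some of these doctors are not simple, one further tax, shared by all of them, completes the confinement. The main content of the theorem is that no other design does better in case (i).

**Corollary 1.** *In (b) and (c), let $m\ge2$ and $\emptyset\ne S\subsetneq D$.*

*(a) If $a$ lists the headcounts of all hospitals and $m\le n$, then $T(a)=m$.*

*(b) If $a$ is the number of members of $S$ at one given hospital, then*
$$T(a)=\min\{|S|,\ n-|S|+1\}.$$

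*(c) If $a$ lists the number of members of $S$ at every hospital, then*
$$T(a)=\min\{|S|+1,\ n-|S|+m+[m\ge3]\}.$$

*(d) If $a$ lists the numbers of employed members of groups $S_1,\dots,S_q$, then $T(a)$ is the number of distinct nonempty sets $\{j:d\in S_j\}$, $d\in D$. This number can be $2^q-1$.*

*Proof.* See Section 5.4. □

Part (a) says that Yokote's taxes are as few as possible when $m\le n$. The next example shows the obstruction behind (b).

**Example 1.** Let $D=\{1,2,3\}$, $S=\{1,2\}$, $H=\{h,h'\}$, $v_d\equiv0$, and
$$v_h(X)=2[X\cap\{1,3\}\ne\emptyset]+[2\in X],\qquad v_{h'}(X)=2[X\cap\{2,3\}\ne\emptyset]+[1\in X].$$
The highest welfare with 0, 1 and 2 members of $S$ at $h$ is 5, 4 and 5, respectively. No uniform subsidy for members of $S$ at $h$ yields exactly one such hire. Doctors 1 and 2 are each a substitute for doctor 3, at different hospitals, and this makes them complements for the market as a whole. ■

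Policies often impose only floors. Define $T^{\ge}(a)$ like $T(a)$, with feasible constraints $a(\mu)\ge b$ in place of $a(\mu)=b$.

**Theorem 3 (Floors).** *For every statistic $a$,*
$$\min\Big\{n,\ \min_U\big(\kappa(U)-\varepsilon(U)\big)\Big\}\le T^{\ge}(a)\le T(a).$$
*In particular, $T^{\ge}(a)\ge T(a)-1$, and $T^{\ge}(a)=T(a)$ in cases (a), (b) and (d) of Corollary 1.*

*Proof.* See Section 5.5. □

**Remark 1.** Suppose that the government may also pay each hospital an arbitrary function of its headcount. It still needs at least $T(a)-m$ linear taxes. Indeed, in any resulting equilibrium each hospital's choice is optimal among sets of the same size. By Proposition 1(c), the nonlinear payment can be replaced by a per-head rate. ■

## 4. CONCLUDING REMARKS

The number of taxes a target needs is governed by how many doctors it treats differently from the rest, and it can far exceed the number of constraints. Headcount targets are cheap because they treat all doctors alike.

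Our lower bounds are worst-case statements about exact compliance and exact efficiency, although they use only revenue functions of the elementary form in Proposition 1(b), plus linear terms. They do not rule out that few taxes perform well approximately, or in typical markets. We also leave open a full description of when the answer in Theorem 2(ii) is $n$ and when it is $n+1$.

## 5. THE APPENDICES

Throughout, $x^\nu\in\{0,1\}^{D\times\bar H}$ is the incidence vector of a matching $\nu$.

### 5.1. Proof of Lemma 1

Summing the equilibrium inequalities cancels the salaries and gives the "only if" part. For the converse, regard the doctors' total valuation and the hospitals' total post-transfer revenue as functions on $\{0,1\}^{D\times H}$. The former is $-\infty$ if some doctor has two jobs. Both are M$^\natural$-concave, and Proposition 2 supplies the salaries. □

### 5.2. Proof of Theorem 2

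#### 5.2.1. Proof of the upper bounds

**Claim 1.** *$T(a)\le\kappa(U)$ for every type $U$. Also $T(a)\le n+1$, and $T(a)\le n$ if each $a(d,\cdot)$ takes at most two values.*

*Proof.* Assign a level $\ell(d,p)\in\Lambda_U$ to each pair as follows. For $h\in H$, let $\ell(d,h)=w_U(h)$. Let $\ell(d,h_0)$ be an offset of $d$ that lies in $\Lambda_U$ if there is one, and 0 otherwise. A member of $U$ has such an offset, namely $-a(d,h_1)$.

The function $\ell(d,\cdot)-a(d,\cdot)$ is constant if $d\in U$, and takes two values if $d$ is simple. Number its distinct values $0,1,\dots$, starting with the value at $h_0$. Let $i(d,p)$ be the number of the value at $p$. We use the following $\kappa(U)$ bases:

- $[\ell(d,p)=\gamma]-[\ell(d,h_0)=\gamma]$, for each $\gamma\in\Lambda_U\setminus\{0\}$;
- $[d=e]\,i(d,p)$, for each $e\notin U$;
- $i(d,p)^2$, if $\varepsilon(U)=1$.

Let $\mu$ be constrained efficient. Let $\mathcal M$ be the set of matchings $\nu$ with $i(d,\nu(d))=i(d,\mu(d))$ for all $d$, and let $K_\gamma=\{(d,p):\ell(d,p)=\gamma\}$. On $\mathcal M$, the statistic differs from $\sum_\gamma\gamma\,x^\nu(K_\gamma)$ by a constant. Hence $\mu$ maximizes $\mathbf V$ among the $\nu\in\mathcal M$ with $x^\nu(K_\gamma)=x^\mu(K_\gamma)$ for all $\gamma$.

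Define $f_1(x^\nu)=\sum_dv_d(\nu(d))$ for $\nu\in\mathcal M$, and $f_1=-\infty$ elsewhere. This is a sum of functions of separate rows, each with a domain consisting of unit vectors, so it is M$^\natural$-concave. All coordinates of a given hospital lie in one set $K_\gamma$. Thus
$$g_\gamma(x)=\sum_{h:\,w_U(h)=\gamma}v_h(\{d:x(d,h)=1\})$$
is M$^\natural$-concave on $\{0,1\}^{K_\gamma}$. Restrict each $g_\gamma$ to the layer containing $x^\mu$, and let $f_2$ be the sum of these restrictions.

The point $x^\mu$ maximizes $f_1+f_2$. Take $\pi$ from Proposition 2, and apply Proposition 1(c) to each $g_\gamma(x)-\pi\cdot x$. Adding the resulting inequalities gives numbers $t_\gamma$ such that $\mu$ maximizes $\mathbf V(\nu)+\sum_\gamma t_\gamma x^\nu(K_\gamma)$ over $\mathcal M$. Since $\sum_\gamma x^\nu(K_\gamma)=n$, we may take $t_0=0$.

For large $M$, the matching $\mu$ therefore maximizes
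$$\mathbf V(\nu)+\sum_{\gamma\neq0}t_\gamma x^\nu(K_\gamma)-M\sum_d\big(i(d,\nu(d))-i(d,\mu(d))\big)^2$$
over all matchings. Up to a constant, the terms added to $\mathbf V$ form a linear combination of the bases; note that $i^2=i$ when $\varepsilon(U)=0$. By Lemma 1, the system is sufficient.

For the other two bounds, run the same construction with $\ell\equiv0$ and with all $n$ personal bases. The quadratic base is not needed if each $a(d,\cdot)$ takes at most two values. □

#### 5.2.2. Sketch of the proof of the lower bound

With fewer taxes than doctors, some fractional reallocations leave every base unchanged. We show that each such reallocation of a suitable sparse form splits into integer reallocations that preserve the statistic, whatever hierarchies the hospitals impose (Claim 2). Suitable hierarchies turn this into algebraic restrictions (Claims 3–5).

We then take a minimal set of doctors whose moves are always linearly dependent, and show that they share one type $U$ (Claim 6). One of them can be moved freely, because the others can cancel her effect on the bases. Using her to test the remaining doctors, we find $\kappa(U)$ linearly independent vectors in $\mathbb R^k$ (Claims 7 and 8).

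#### 5.2.3. Preliminaries for the proof of the lower bound

Fix a sufficient system $\tau$ of $k$ taxes. For $y\in\mathbb R^{D\times\bar H}$, write $a(y)=\sum y(d,p)a(d,p)$, define $\tau(y)$ likewise, and put $y(X,h)=\sum_{d\in X}y(d,h)$.

Call $y$ **neutral** if each row $y(d,\cdot)$ sums to zero and $\tau(y)=0$. Call it **thin** if one row has at most three nonzero entries and every other row has at most two.

Suppose each hospital $h$ is given a hierarchy $\mathcal L_h$ on $D$, possibly empty. A **step** for $y$ is a vector $z$ with zero row sums such that
$$z(d,p)\in\{0,\operatorname{sgn}y(d,p)\},\qquad z(X,h)\in\{0,\operatorname{sgn}y(X,h)\} \tag{3}$$
for all $(d,p)$, all $h\in H$ and all $X\in\mathcal L_h$. A step is **balanced** if $a(z)=0$.

**Claim 2.** *For any hierarchies, a thin neutral vector is a nonnegative combination of its balanced steps.*

*Proof.* The statement is unchanged when $y$ is replaced by $-y$. Since $y$ is thin, we may therefore assume that each row has at most one negative entry. Let $\mu(d)$ be the position of that entry, chosen arbitrarily for a zero row. Every step has the form $x^\nu-x^\mu$ for a matching $\nu$.

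Suppose the claim fails. By Farkas' lemma, there is $c$ with $c\cdot y>0$ and $c\cdot z\le0$ for all balanced steps $z$. Adding a small positive multiple of $x^\mu$ to $c$ makes the latter inequalities strict for $z\ne0$. We may then take $c$ to be an integer vector.

For $X\in\mathcal L_h$, let $I_{X,h}=|\mu(h)\cap X|+\{0,\operatorname{sgn}y(X,h)\}$. For positive integers $M$ and $C$, define
$$v_h(Y)=C|Y|-M\sum_{X\in\mathcal L_h}\operatorname{dist}\big(|Y\cap X|,I_{X,h}\big),$$
$$v_d(p)=c(d,p)-C[p\in H]-M[p\ne\mu(d)\text{ and }y(d,p)=0].$$
Each $v_h$ is M$^\natural$-concave by Proposition 1, and is monotone if $C\ge M|\mathcal L_h|$.

In this market, $\mathbf V(\nu)=c\cdot x^\nu$ if $x^\nu-x^\mu$ is a step, and $\mathbf V(\nu)\le c\cdot x^\nu-M$ otherwise. For large $M$, the matching $\mu$ is thus the only constrained efficient matching for the target $a(\mu)$. By sufficiency and Lemma 1, there is $t$ with
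$$c\cdot z+t\cdot\tau(z)\le0\quad\text{for every step }z. \tag{4}$$

Relax each condition in (3) to the corresponding interval, keeping the row sums zero. The rows and singletons form one hierarchy, and the sets $X\times\{h\}$ form another. By Proposition 3, the resulting polytope is the convex hull of the steps. It contains $\eta y$ for small $\eta>0$. Then (4) and $\tau(y)=0$ give $c\cdot y\le0$, a contradiction. □

Now fix a hospital $h$, called the **hub**. Write $y_d=-y(d,h)$ and $z_d=-z(d,h)$ for the flows out of the hub, and $y(X)$ and $z(X)$ for their sums over $X\subseteq D$.

**Claim 3.** *Let $y$ be thin and neutral. Fix hierarchies at the other hospitals, and take $\mathcal L_h=\emptyset$. Suppose there are **labels** $\lambda_d\in\mathbb R^q$ such that $a(z)=\sum_dz_d\lambda_d$ for every step $z$.*

*(a) For every $\gamma\ne0$, the set $C_\gamma=\{d:\lambda_d=\gamma\}$ satisfies $y(C_\gamma)=0$.*

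*(b) If $d\ne e$, $y_dy_e\ne0$, and $z_d+z_e\in\{0,\operatorname{sgn}(y_d+y_e)\}$ for every step, then $\lambda_d=\lambda_e$.*

*Proof.* Adding a hierarchy at the hub only removes steps, so the hypotheses continue to hold.

(a) Let $\mathcal L_h$ consist of $\{d:y_d>0\}$ and $\{d:y_d<0\}$. In any step, at most one $z_d$ equals 1 and at most one equals $-1$. A balanced step therefore has $z(C_\gamma)=0$ for each $\gamma\ne0$. Apply Claim 2.

(b) Suppose $\lambda_d=\gamma\ne\gamma'=\lambda_e$, where by symmetry $\gamma\ne0$. Let $\mathcal L_h$ consist of

- the set $X=(C_\gamma\setminus\{d\})\cup\{e\}$;
- the sets $C_{\gamma''}$ for $\gamma''\notin\{0,\gamma,\gamma'\}$; and
- the set $C_\gamma\cup C_{\gamma'}$, if $\gamma'\ne0$.

This is a hierarchy. By (a), $y$ sums to zero on each of these sets other than $X$, and hence so does every step.

A balanced step thus satisfies $\gamma z(C_\gamma)+\gamma'z(C_{\gamma'})=0$, and also $z(C_\gamma)+z(C_{\gamma'})=0$ if $\gamma'\ne0$. In either case $z(C_\gamma)=0$, so $z(X)=z_e-z_d$. Likewise $y(X)=y_e-y_d$. Therefore
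$$z_e-z_d\in\{0,\operatorname{sgn}(y_e-y_d)\},\qquad z_e+z_d\in\{0,\operatorname{sgn}(y_e+y_d)\}.$$
If $|y_d|\le|y_e|$, both numbers lie in $\{0,\operatorname{sgn}y_e\}$. Their difference is $2z_d$, so $z_d=0$ in every balanced step. If $|y_e|\le|y_d|$, we get $z_e=0$ in the same way. Either conclusion contradicts Claim 2. □

A **move** of doctor $d$ is a position $p\ne h$. Its **vector** is $u(d,p)=\tau(d,p)-\tau(d,h)$, and its **label** is $\alpha(d,p)=a(d,p)-a(d,h)$.

A **star** consists of moves $p_d$ and coefficients $y_d$ with $\sum_dy_du(d,p_d)=0$. We identify it with the thin neutral vector whose rows are $y_d(\mathbb 1^{p_d}-\mathbb 1^h)$. Its **support** is $\{d:y_d\ne0\}$.

**Claim 4.** *In any star:*

*(a) the coefficients of the moves with a given nonzero label sum to zero;*

*(b) two doctors in the support who move to the same hospital have the same label.*

*Proof.* Apply Claim 3 with $\lambda_d=\alpha(d,p_d)$. For (b), if $p_d=p_e=p\in H$, take $\mathcal L_p=\{\{d,e\}\}$. □

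**Claim 5.** *Let $y$ be neutral. Suppose the row of $d$ vanishes outside three distinct positions $h,p,r$, where $p\in H$, and every other doctor $g$ has a row $y_g(\mathbb 1^{p_g}-\mathbb 1^h)$. Suppose also that some $e\ne d$ has $p_e=p$ and $y(e,p)=-y(d,p)$. Then Claim 3(a) holds with the labels*
$$\lambda_d=\alpha(d,r),\qquad\lambda_e=\alpha(d,r)+\alpha(e,p)-\alpha(d,p),\qquad\lambda_g=\alpha(g,p_g)\ \ (g\ne d,e).$$
*If $y_dy_e\ne0$, then $\alpha(d,p)=\alpha(e,p)$.*

*Proof.* Take $\mathcal L_p=\{\{d,e\}\}$. Every step has $z(d,p)=-z_e$, and hence $z(d,r)=z_d+z_e$. This gives the stated labels. Since also $y(d,r)=y_d+y_e$, condition (3) at $(d,r)$ is the hypothesis on steps in Claim 3(b). □

#### 5.2.4. Proof of the lower bound

Assume $k\le n-1$. We show that $k\ge\kappa(U)$ for some type $U$.

For $X\subseteq D$, let $W(X)$ be the span of the vectors of all moves of doctors in $X$. This space does not depend on the hub. Choose a minimal set $N$ with $\dim W(N)<|N|$. Such a set exists because $\dim W(D)\le k<n$.

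Rado's (1942) theorem states that finitely many finite sets of vectors have linearly independent representatives if any $j$ of the sets together span a space of dimension at least $j$. By minimality, it applies to each $N\setminus\{e\}$. Hence $\dim W(N)=|N|-1$, and:

> **(B)** For every hub and every $e\in N$, the doctors in $N\setminus\{e\}$ have moves, one each, whose vectors form a basis of $W(N)$.

**Claim 6.** *All doctors in $N$ have the same type.*

*Proof.* Fix a hub $h$ and a hospital $p\ne h$. We must show that $\alpha(d,p)$ is constant on $N$. In this proof, stars involve only doctors in $N$. Any choice of their moves admits a nonzero star, since $\dim W(N)<|N|$.

Take a nonzero star $y^0$ in which every move is $p$. By Claim 4(b), the moves in its support have a common label $\beta$. Let $Y=\{d\in N:\alpha(d,p)\ne\beta\}$, and suppose $Y\ne\emptyset$.

Call a star *bad* if its support contains a member of $Y$ whose move is $p$. Bad stars exist by (B). Choose a bad star $y$, with moves $p_d$, for which $R=\{d\in N:p_d\ne p\}$ is as small as possible. Then $R$ lies in the support, since a move with coefficient zero can be changed to $p$. The rest of the support is a nonempty set $P$, and $P\subseteq Y$ by Claim 4(b).

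No nonzero star with the same moves as $y$ is supported in $N\setminus(R\cup Y)$, because adding it to $y$ would violate Claim 4(b). In particular $R\ne\emptyset$, since otherwise $y^0$ would be such a star.

Fix $d\in R$ and $e\in P$, and scale $y$ so that $y_e=1$. Change the move of $d$ to $p$, and take a nonzero star $y'$ with the new moves. By minimality $y'$ is not bad, so it vanishes on $Y\setminus R$.

We claim that $y'_d\ne0$. Otherwise $y'$ is also a star for the original moves. It vanishes on $R$, or else subtracting a multiple of it from $y$ would give a bad star whose support misses a member of $R$. So $y'$ is supported in $N\setminus(R\cup Y)$, which is impossible.

Scale $y'$ so that $y'_d=1$. Since $y'$ is not bad, $\alpha(d,p)=\beta\ne\alpha(e,p)$. The vector $y-y'$ satisfies the hypotheses of Claim 5 with $r=p_d$. Its flows out of the hub are $y_d-1$ for $d$ and $1$ for $e$. Claim 5 forces $y_d=1=y_e$.

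As $d\in R$ and $e\in P$ were arbitrary, all nonzero coefficients of $y$ are equal. By Claim 4(a), every move in the support of $y$ has label 0. Thus $\alpha(d,p_d)=\alpha(e,p)=0$, and $\beta\ne0$.

The labels that Claim 5 assigns in $y-y'$ are now $\lambda_d=0$ and $\lambda_e=-\beta$, so $C_\beta$ contains neither $d$ nor $e$. We have $y(C_\beta)=0$, while Claim 4(a) for $y'$ gives $y'(C_\beta)=-y'_d=-1$. Hence $(y-y')(C_\beta)=1$, contradicting Claim 5. □

Let $U$ be the type containing $N$, and abbreviate $w=w_U$ and $\Lambda=\Lambda_U$. If $\varepsilon(U)=0$, choose the hub $h$ arbitrarily. If $\varepsilon(U)=1$, fix a doctor $d^*\notin U$ who is not simple. We can then choose hospitals $h,p$ and a position $r$ such that either

- $r\in H$, and the offsets of $d^*$ at $h,p,r$ are distinct; or
- $r=h_0$, and the offsets of $d^*$ at $h,p$ are distinct and both lie outside $\Lambda$.

Use $h$ as both the hub and the reference hospital. Then $\Lambda$ consists of 0 and the labels of all moves of members of $U$. For any doctor $g$, the offset at $h$ is $\alpha(g,h_0)$. It equals her offset at a hospital $p'$ if and only if $\alpha(g,p')=w(p')$.

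Let $\Lambda_N\subseteq\Lambda$ consist of 0 and the labels of all moves of members of $N$. It contains $w(H)$.

**Claim 7.** $|\Lambda_N|\le|N|$.

*Proof.* Otherwise $\Lambda_N$ has at least $|N|$ nonzero elements. Each element outside $w(H)$ is the label of some member's move to $h_0$, and distinct such elements belong to distinct members. Each nonzero element of $w(H)$ is available to every member. So we can give the members of $N$ moves with distinct nonzero labels. These moves admit a nonzero star, contrary to Claim 4(a). □

Fix $e\in N$, and consider the following list of moves:

1. moves $p_g$ of the doctors $g\in N\setminus\{e\}$ that form a basis as in (B);
2. for each $\gamma\in\Lambda\setminus\Lambda_N$, the move $p_g=h_0$ of one doctor $g\in U\setminus N$ with $\alpha(g,h_0)=\gamma$;
3. for each $g\notin U$, a move $p_g\in H$ with $\alpha(g,p_g)\ne w(p_g)$, taking $p_{d^*}=p$ if $\varepsilon(U)=1$;
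4. if $\varepsilon(U)=1$, a second move of $d^*$, namely $r$.

By Claim 7, the length of the list is
$$|N|-1+|\Lambda\setminus\Lambda_N|+|D\setminus U|+\varepsilon(U)\ge\kappa(U).$$
The next claim therefore gives $k\ge\kappa(U)$.

**Claim 8.** *The vectors of the listed moves are linearly independent.*

*Proof.* Doctor $e$ does not appear in the list. For each hospital $p'\ne h$, (B) gives a star $\rho^{p'}$ in which $e$ moves to $p'$ with coefficient 1 and all other moves in the support come from item 1.

Suppose there is a nontrivial linear relation, and let $y$ be the corresponding neutral vector.

*Case 1: No doctor uses two moves.* Then $y$ is a star. If some $g\notin U$ in its support moves to a hospital $p'$, then $\alpha(g,p')\ne w(p')=\alpha(e,p')$, and $y+\rho^{p'}$ violates Claim 4(b).

The remaining moves outside item 1 are those of item 2 and possibly the move of $d^*$ to $h_0$. Their labels are distinct and lie outside $\Lambda_N$, so their coefficients vanish by Claim 4(a). Item 1 is a basis, so $y=0$, a contradiction.

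*Case 2: Doctor $d^*$ uses both moves.* Apply Claim 5 to $y-y(d^*,p)\rho^p$ and the doctors $d^*,e$. Since $\alpha(d^*,p)\ne w(p)$, it gives $y_{d^*}=0$. After scaling, the row of $d^*$ is $\mathbb 1^r-\mathbb 1^p$. Put $\sigma=w(p)+a(d^*,r)-a(d^*,p)$. We establish two facts:
$$y_g\in\{0,1\}\quad\text{for all }g\notin U\cup\{d^*\}, \tag{5}$$
$$\sum_{g\ne d^*:\ \alpha(g,p_g)=\gamma}y_g=-[\gamma=\sigma]\quad\text{for all }\gamma\notin\Lambda_N, \tag{6}$$
where the sum runs over listed doctors.

For (5), consider the thin neutral vector $y'=y+\rho^p-y_g\rho^{p_g}$. If $p_g\ne p$, take $\mathcal L_p=\{\{e,d^*\}\}$ and $\mathcal L_{p_g}=\{\{e,g\}\}$. If $p_g=p$, take $\mathcal L_p=\{\{e,d^*,g\}\}$. In both cases $y'$ sums to zero on the chosen sets at their hospitals. So every step for $y'$ satisfies
$$z_e+z_g=z(d^*,r)\in\{0,1\}.$$
The rows of $e,g,d^*$ together contribute
$$(z_e+z_g)\,\sigma+z_g\big(\alpha(g,p_g)-w(p_g)\big)$$
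to $a(z)$. Thus Claim 3 applies with $\lambda_e=\sigma$ and $\lambda_g=\sigma+\alpha(g,p_g)-w(p_g)\ne\lambda_e$, with $\lambda_{d^*}=0$, and with the usual labels for all other doctors. Since $y'_e=1-y_g$ and $y'_g=y_g$ sum to 1, Claim 3(b) gives $(1-y_g)y_g=0$.

For (6), consider $y+\rho^p$ with $\mathcal L_p=\{\{e,d^*\}\}$. Every step has $z(d^*,r)=z_e$, so Claim 3(a) applies with $\lambda_e=\sigma$ and $\lambda_{d^*}=0$. The labels in item 1 lie in $\Lambda_N$, and (6) follows.

If $r=h_0$, then $\sigma$ is the offset of $d^*$ at $p$, which lies outside $\Lambda$. For $\gamma=\sigma$, the sum in (6) involves only doctors outside $U$. It is nonnegative by (5), a contradiction.

If $r\in H$, the derivation of (5) and (6) also applies to $-y$, with $p$ and $r$ exchanged. The two versions of (5) give $y_g=0$ for $g\notin U\cup\{d^*\}$. The two versions of (6) then show that each coefficient in item 2 is both nonpositive and nonnegative. Hence
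$$\tau(d^*,r)-\tau(d^*,p)\in W(N).$$
Now take $p$ as the hub. By (B), there is a star at this hub in which both $d^*$ and $e$ move to $r$ with coefficient 1. Claim 4(b) gives $a(d^*,r)-a(d^*,p)=w(r)-w(p)$. So the offsets of $d^*$ at $p$ and $r$ coincide, a contradiction. □

We have shown that $T(a)\le n-1$ implies $T(a)\ge\kappa(a)$. That is, $T(a)\ge\min\{n,\kappa(a)\}$. Together with Claim 1, this proves all of Theorem 2 except its last assertion.

For that assertion, let $m\ge2$ and suppose a sufficient system has $k\le n$. Give one doctor two moves and every other doctor one. These $n+1$ vectors are linearly dependent, which yields a nonzero thin neutral vector. By Claim 2 it has a nonzero balanced step. This step is the difference of two matchings with the same statistic, so $a$ is not injective. □

### 5.3. Proof of Theorem 1

Take $D=K$, $H=\{h\}$ and $a(j,h)=a_j$. Let the bases of $\tau$ be a basis of $L$. The welfare function of any such market is M$^\natural$-concave on $\{0,1\}^K$. Conversely, any $f$ as in (i) arises from $v_h(x)=f(x)+Cx(K)$ and $v_j(p)=-C[p=h]$ for large $C$. By Lemma 1, statement (i) says that $\tau$ is sufficient.

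Every $y\in L^\perp$ defines a star in which all moves are $h_0$ and the labels are $-a_j$. If (i) holds, Claim 4(a) shows that $y$ is orthogonal to each vector in (ii), so (ii) holds. Conversely, there is only one type, and the bases in Claim 1 are the negatives of the vectors in (ii). Hence (ii) implies (i). □

### 5.4. Proof of Corollary 1

In (a) and (d), $D$ is the only type. It has $m+1$ levels in (a). In (d), its nonzero levels correspond to the nonempty membership patterns.

In (b) and (c), the types are $S$ and $D\setminus S$. In (b), choose a reference hospital other than the regulated one. The terms of (2) are as follows.

| Case | Type $U$ | Number of levels | Offsets of a doctor outside $U$ | $\varepsilon(U)$ |
|---|---|---|---|---|
| (b) | $D\setminus S$ | 1 | $0,\,-1$ | 0 |
| (b) | $S$ | 2 | $0,\,1$ | 0 |
| (c) | $D\setminus S$ | 1 | $m$ offsets, none a level | 1 |
| (c) | $S$ | $m+1$ | $m$ offsets, all levels | $[m\ge3]$ |

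In all four parts $\kappa(a)\le n$, so Theorem 2(i) applies. □

### 5.5. Proof of Theorem 3

The inequality $T^{\ge}(a)\le T(a)$ was noted in Section 3.2. For the lower bound, let $\tau$ be sufficient for floors, with $k\le n-1$.

Let $y$ be neutral, with at most one negative entry in each row. The proof of Claim 2, applied with the floor $a(\nu)\ge a(\mu)$, shows that $y$ is a nonnegative combination of steps with $a(z)\ge0$. In particular $a(y)\ge0$. If $a(y)=0$, every step with positive weight is balanced. So Claim 2 remains true for thin neutral vectors with $a(y)=0$.

For a star, the preceding argument applies to both $y$ and $-y$, and hence $a(y)=0$. The proofs of Claims 6 and 7 and of Case 1 of Claim 8 use only stars and differences of stars, so they remain valid. The moves in items 1–3 are therefore independent, and $k\ge\kappa(U)-\varepsilon(U)$.

The remaining assertions follow from Claim 1 and Section 5.4. □

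## References

Budish, E., Che, Y.-K., Kojima, F., Milgrom, P., 2013. Designing random allocation mechanisms: Theory and applications. *American Economic Review* 103, 585–623.

Echenique, F., Miralles, A., Zhang, J., 2021. Constrained pseudo-market equilibrium. *American Economic Review* 111, 3699–3732.

Edmonds, J., 1970. Submodular functions, matroids, and certain polyhedra, in: *Combinatorial Structures and Their Applications*, Gordon and Breach, pp. 69–87.

Fujishige, S., Yang, Z., 2003. A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research* 28, 463–469.

Fukuda, K., Weibel, C., 2007. f-vectors of Minkowski additions of convex polytopes. *Discrete & Computational Geometry* 37, 503–516.

Ikegami, K., Iwasaki, A., Matsushita, A., Okumura, K., 2022. Evaluating the efficiency of regulation in matching markets with distributional disparities. arXiv:2205.14387.

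Jalota, D., Ostrovsky, M., Pavone, M., 2022. Matching with transfers under distributional constraints. arXiv:2202.05232.

Kelso, A., Crawford, V., 1982. Job matching, coalition formation, and gross substitutes. *Econometrica* 50, 1483–1504.

Kojima, F., Sun, N., Yu, N.N., 2020. Job matching under constraints. *American Economic Review* 110, 2935–2947.

Kojima, F., Sun, N., Yu, N.N., 2024. Job matching with subsidy and taxation. *Review of Economic Studies* 91, 372–402.

Murota, K., 2003. *Discrete Convex Analysis*. Society for Industrial and Applied Mathematics.

Murota, K., Shioura, A., 1999. M-convex function on generalized polymatroid. *Mathematics of Operations Research* 24, 95–105.

Nisan, N., Segal, I., 2006. The communication requirements of efficient allocations and supporting prices. *Journal of Economic Theory* 129, 192–224.

Peysakhovich, A., Kroer, C., Usunier, N., 2022. Implementing fairness constraints in markets using taxes and subsidies. arXiv:2210.02586.

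Rado, R., 1942. A theorem on independence relations. *Quarterly Journal of Mathematics* 13, 83–89.

Sanyal, R., 2009. Topological obstructions for vertex numbers of Minkowski sums. *Journal of Combinatorial Theory, Series A* 116, 168–179.

Tinbergen, J., 1952. *On the Theory of Economic Policy*. North-Holland.

Yokote, K., 2020. On optimal taxes and subsidies: A discrete saddle-point theorem with application to job matching under constraints. *Journal of Mechanism and Institution Design* 5, 37–77.
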